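# The True Sample Complexity of Agnostic Active Learning Is a Summable Fraction of the Worst Case

Claude

*Autonomous unpublished manuscript*

**Abstract.** For binary classes of VC dimension $d$ with best-in-class error $\nu$, an active learner needs on the order of $d/\epsilon+d\nu^2/\epsilon^2$ labels in the worst case to reach excess error $\epsilon$. We show that this cost need be paid at only boundedly many scales. For every class of finite VC dimension we construct one active learner, which is told nothing about the distribution or about $\nu$. On every distribution, with arbitrary noise, the ratios of its sample complexity to the worst-case bound at $\epsilon=1,\frac12,\frac14,\dots$ have a sum bounded by a universal constant. Error is measured in expectation. The learner is improper, has unrestricted access to unlabeled data, and is not claimed to be efficient. We also prove an analogous inequality for empirical risk minimization, relative to the passive rate $\sqrt{d/n}$.

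## 1 Introduction

Two lower bounds limit what active learning can do in general. A narrow interval hidden in the instance space forces $\Omega(1/\epsilon)$ label requests even without noise [8]. A near tie between two classifiers on a noisy region forces $\Omega(\nu^2/\epsilon^2)$ requests [18, 2]. In both arguments, the hard problem is chosen after $\epsilon$ is fixed.

Balcan, Hanneke, and Vaughan [1] showed that the first bound misrepresents the cost of a fixed problem. Certifying that a classifier is good may take $\Omega(1/\epsilon)$ labels at every $\epsilon$. Finding one, in the noise-free case, takes only $o(1/\epsilon)$ labels for any VC class. They called the latter cost the *true* sample complexity, and asked whether their theory extends to the agnostic case. Their guarantee is asymptotic: the savings begin at a point that depends on the target and the distribution, and nothing is said about what happens before it.

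This paper gives an extension that covers arbitrary noise and holds at finite budgets. The scales at which a problem is hard do depend on the problem, but their total weight is bounded independently of it. Divide the learner's sample complexity by the worst-case bound at each dyadic accuracy. We show that these ratios can be made to sum to a constant that depends on neither the distribution, the noise rate, nor the VC class. Since each term is bounded, we obtain the worst-case rate. Since the terms tend to zero, we obtain an asymptotic improvement over it on every fixed problem. Summability is stronger than these two statements together.

### 1.1 A Simple Example: One Noisy Point

Suppose there are two instances. The first is always negative. The second has probability $2\nu_0$ and is positive with probability $\frac12+\Delta$. A learner that spends $t$ labels on the second instance and takes a majority vote has expected excess error at most $4\nu_0|\Delta|e^{-2t\Delta^2}$. The worst case over $\Delta$ is of order $\nu_0/\sqrt t$.

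For fixed $\Delta$, the ratio of the excess error to $\nu_0/\sqrt t$ is at most $4ze^{-2z^2}$, where $z=|\Delta|\sqrt t$. This ratio is appreciable only for $t$ near $1/\Delta^2$, and its sum over $t=1,2,4,\dots$ is bounded independently of $\Delta$. Confidence bounds behave differently. When $\Delta=0$, the data never exclude a bias of order $1/\sqrt t$, so a valid bound stays of order $\nu_0/\sqrt t$ at every budget.

An infinite class can contain near ties and hidden intervals at infinitely many scales, and the noise can obscure which is which. We must show that all of these difficulties draw on one finite total.

### 1.2 Our Results

All results concern binary classes of finite VC dimension $d$ and expected error.

- We give an improper active learner, using unrestricted unlabeled data, whose excess error at budget $t\in[2^jd,2^{j+1}d)$ is at most $a_j(d/t+\nu\sqrt{d/t})$. The numbers $a_j\ge0$ depend on the distribution, but $\sum_ja_j$ is at most a universal constant (Theorem 1).
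- Consequently, on any distribution and for any $K\ge1$, this learner saves a factor $K$ over the worst-case sample complexity at all but $O(K)$ dyadic accuracies (Corollary 1).
- Every empirical risk minimizer satisfies a similar inequality, with $\sqrt{d/n}$ in place of the active rate (Theorem 2).
- Neither term of the rate in Theorem 1 can be reduced by more than a constant factor at any budget $t\ge d$, if the theorem is to hold for all classes (Theorem 3).

## 2 Background and Notation

Let $C$ be a class of functions $\mathcal X\to\{-1,1\}$ with VC dimension $1\le d<\infty$. We make the usual measurability assumptions, which hold for instance when $C$ is countable. For a distribution $P$ on $\mathcal X\times\{-1,1\}$, put
$$\mathrm{er}(h)=P(h(x)\ne y),\qquad \mathrm{dist}(h,h')=P(h(x)\neq h'(x)),\qquad \nu=\inf_{h\in C}\mathrm{er}(h).$$

An active learner $A$ has access to an i.i.d. sequence from $P$ whose labels are hidden. Given a budget $t$, it inspects an almost surely finite number of instances, adaptively requests at most $t$ labels, and outputs a classifier $A(t)$, which need not lie in $C$. It may be randomized. All constants hidden by $O(\cdot)$ are universal, and $z_+=\max(z,0)$.

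### 2.1 Two Measures of Performance

Write $r_\nu(t)=d/t+\nu\sqrt{d/t}$.

**Definition 1.** The *sample complexity* $S(\epsilon,P)$ of $A$ is the least $T$ such that $\mathbb E\,\mathrm{er}(A(t))\le\nu+\epsilon$ for all $t\ge T$.

**Definition 2.** The *profile* of $A$ on $P$ is the sequence
$$a_j(P)=\max_{2^jd\le t<2^{j+1}d}\frac{(\mathbb E\,\mathrm{er}(A(t))-\nu)_+}{r_\nu(t)},\qquad j=0,1,2,\dots$$

As in [1], neither definition asks the learner to certify its error.

### 2.2 Earlier Work

Hanneke and Yang [17] characterized the minimax sample complexity under several noise models using the star number. Hanneke [12] proved that the leading term in the agnostic case is $d\nu^2/\epsilon^2$ for every VC class. His algorithm isolates a region of probability $O(\nu)$ and samples it heavily, and we use this idea. These worst-case results do not describe how the cost of one distribution varies with $\epsilon$.

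On the asymptotic side, Hanneke [11] removed the need to know the marginal distribution in [1]. He also showed that, with arbitrary noise, one cannot improve on *every* passive algorithm. We therefore compare with a rate. Hanneke, Karbasi, Moran, and Velegkas [13] classified the universal rates of noise-free active learning. For passive agnostic learning of VC classes, Hanneke and Xu [16] and Hanneke and Moran [14] obtained $o(n^{-1/2})$ rates. In these results the convergence depends on the distribution. Theorems 1 and 2 turn the $o(1/t)$ and $o(t^{-1/2})$ statements for VC classes into uniform inequalities.

### 2.3 Standard Facts

Let $\mathcal F$ have VC dimension at most $2d$, let $n\ge d$, and let $L=\ln(en/d)$. Write $\widehat{\mathrm{er}}_n$ for the error on $n$ i.i.d. examples, and $Z_n(h)=\sqrt n\,(\mathrm{er}(h)-\widehat{\mathrm{er}}_n(h))$. We use the following classical facts [4, 5, 15].

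**(F1)** $\mathcal F$ induces $e^{O(dL)}$ labelings of $n$ points, and $C$ induces at most $(en/d)^d$. For $r\in(0,1]$, $\mathcal F$ can be partitioned into $e^{O(d\ln(e/r))}$ parts of diameter at most $r$. Suppose we keep one *representative* from $\mathcal F$ for each labeling of $n$ i.i.d. instances. Then the largest distance between a member of $\mathcal F$ and its representative has expectation $O(dL/n)$.

**(F2)** $\mathbb E\sup_{h\in\mathcal F}Z_n(h)^2=O(d)$.

**(F3)** For $r>0$, $\mathbb E\sup\{Z_n(h)-Z_n(h'):h,h'\in\mathcal F,\ \mathrm{dist}(h,h')\le r\}=O(\sqrt{rdL}+dL/\sqrt n)$.

**(F4)** With probability at least $1-\delta$, every $h\in\mathcal F$ satisfies $\mathrm{er}(h)\le2\widehat{\mathrm{er}}_n(h)+\zeta$ and $\widehat{\mathrm{er}}_n(h)\le2\mathrm{er}(h)+\zeta$, where $\zeta=O((dL+\ln(1/\delta))/n)$. In particular, an empirical risk minimizer (ERM) has expected error $O(\inf_{\mathcal F}\mathrm{er}+dL/n)$.

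## 3 Summable Improvements over the Worst Case

The following is our main result. Its proof is completed in Appendix D.

**Theorem 1.** *There is a universal constant $c$ with the following property. For every class $C$ of VC dimension $1\le d<\infty$ there is an active learner, depending only on $C$, such that for every distribution $P$ on $\mathcal X\times\{-1,1\}$,*
$$\sum_{j=0}^\infty a_j(P)\le c.$$

**Corollary 1.** *For every $P$ and $T$, the learner of Theorem 1 satisfies*
$$\sum_{\epsilon\in\{1,\frac12,\frac14,\dots\}}\frac{S(\epsilon,P)}{d/\epsilon+d\nu^2/\epsilon^2}=O(1),\qquad \sum_{t<T}(\mathbb E\,\mathrm{er}(A(t))-\nu)_+=O\big(d+\nu\sqrt{dT}\big).$$

*Proof.* If some budget in $[2^jd,2^{j+1}d)$ has expected excess error above $\epsilon$, then $\epsilon<2a_j2^{-j}$ or $\epsilon<2a_j\nu2^{-j/2}$. Hence
$$S(\epsilon,P)\le d+\sum_j2^{j+1}d\,\big(\mathbb I[\epsilon<2a_j2^{-j}]+\mathbb I[\epsilon<2a_j\nu2^{-j/2}]\big).$$
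Divide the terms containing the second indicator, which vanish if $\nu=0$, by $d\nu^2/\epsilon^2$. Divide the other terms by $d/\epsilon$. Summing the geometric series in $\epsilon$ gives $O(1+\sum_ja_j+\sum_ja_j^2)=O(1)$.

For the second claim, budgets below $d$ contribute at most $d$. Each $j$ with $2^jd<T$ contributes at most $a_j(d+\nu\sqrt{dT})$. □

Thus $S(\epsilon,P)$ is $O(d/\epsilon+d\nu^2/\epsilon^2)$ uniformly in $P$, without logarithmic factors. For each fixed $P$ it is $o(d/\epsilon+d\nu^2/\epsilon^2)$. At $\nu=0$, Markov's inequality recovers the $o(1/\epsilon)$ bound of [1].

## 4 Empirical Risk Minimization Across Scales

We first deal with near ties. This part of the argument concerns passive learning.

**Theorem 2.** *Let $C$ have VC dimension $1\le d<\infty$, and let $\hat h_n$ be any ERM over $C$ on $n$ i.i.d. labeled examples. For every $P$,*
$$\sum_{j=0}^\infty\ \max_{2^jd\le n<2^{j+1}d}\frac{\mathbb E\,\mathrm{er}(\hat h_n)-\nu}{\sqrt{d/n}}=O(1).$$

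We prove a more precise statement. For a class $\mathcal F$ of VC dimension at most $2d$, put
$$R(h)=\mathrm{er}(h)-\inf_{\mathcal F}\mathrm{er},\qquad \Phi(n,\theta)=\mathbb E\sup_{h\in\mathcal F}[Z_n(h)-\theta R(h)].$$
The function $\Phi$ is nonnegative and nonincreasing in $\theta\geq0$. We will see that it drops whenever ERM has excess error, and that it barely depends on $n$.

**Lemma 1.** *Suppose $m_0\ge d$ and $4m_j\le m_{j+1}\le16m_j$ for all $j$. Then any ERM over $\mathcal F$ satisfies*
$$\sum_j\sqrt{m_j}\;\mathbb ER(\hat h_{m_j})\le2\Phi\big(m_0,\tfrac12\sqrt{m_0}\big)+O\big(\sqrt d\,(d/m_0)^{1/8}\big).$$

*Proof.* An ERM maximizes $Z_n(h)-\sqrt nR(h)$. Evaluating the supremum in $\Phi(n,\frac12\sqrt n)$ at this classifier gives
$$\tfrac12\sqrt n\;\mathbb ER(\hat h_n)\le\Phi\big(n,\tfrac12\sqrt n\big)-\Phi(n,\sqrt n).\tag{4.1}$$
We claim that for $d\le n\le n'\le16n$ and every $\theta\ge0$,
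$$|\Phi(n',\theta)-\Phi(n,\theta)|=O\big(\sqrt d\,(d/n)^{1/8}\big).\tag{4.2}$$
Since $\frac12\sqrt{m_{j+1}}\ge\sqrt{m_j}$, the claim gives
$$\Phi\big(m_{j+1},\tfrac12\sqrt{m_{j+1}}\big)\le\Phi(m_j,\sqrt{m_j})+O\big(\sqrt d\,(d/m_j)^{1/8}\big).$$
The sum of (4.1) over $n=m_j$ then telescopes, and the error terms form a geometric series. This yields the lemma.

To prove (4.2), we use Gaussian interpolation for a smoothed maximum, as in [6]. Let $v=n/d$ and $L=\ln(ev)$. By (F1), partition $\mathcal F$ into $N=e^{O(dL)}$ parts of diameter at most $1/v$. Choose $h_k$ in part $k$, and let $b_k$ be the infimum of $\theta R$ on that part. For $\beta>0$ define
$$F(z)=\beta^{-1}\ln\sum_{k=1}^N e^{\beta(z_k-b_k)}.$$
This differs from $\max_k(z_k-b_k)$ by at most $\beta^{-1}\ln N$. So for $m\in\{n,n'\}$, (F3) gives
$$\big|\Phi(m,\theta)-\mathbb EF\big((Z_m(h_k))_k\big)\big|=O\big(L\sqrt{d/v}+dL/\beta\big).\tag{4.3}$$

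Write $(Z_m(h_k))_k=m^{-1/2}\sum_{i=1}^mX_i$, where the $X_i$ are i.i.d. and centered with $\|X_i\|_\infty\le1$. Let $X'$ be an independent copy, and let $G$ be an independent centered Gaussian vector with the same covariance. A third directional derivative of $F$ is $\beta^2$ times a joint third central moment under a distribution on $\{1,\dots,N\}$. It is therefore $O(\beta^2)$ in directions of sup-norm at most one.

For $V=\sqrt{\tau/m}\sum_iX_i+\sqrt{1-\tau}\,G$ with $0<\tau<1$,
$$2\frac{d}{d\tau}\mathbb EF(V)=\frac1{\sqrt{\tau m}}\sum_i\mathbb E\,DF(V)[X_i]-\frac1{\sqrt{1-\tau}}\mathbb E\,DF(V)[G].$$
By Gaussian integration by parts, the subtracted term equals $\mathbb E\,D^2F(V)[X',X']$. In the first term, expand around $V_i=V-\sqrt{\tau/m}\,X_i$, which is independent of $X_i$. That term becomes
$$\frac1m\sum_i\mathbb E\,D^2F(V_i)[X',X']+O(\beta^2/\sqrt m)=\mathbb E\,D^2F(V)[X',X']+O(\beta^2/\sqrt m).$$
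Integrating over $\tau$ shows that $\mathbb EF((Z_m(h_k))_k)=\mathbb EF(G)+O(\beta^2/\sqrt n)$ for both values of $m$. Take $\beta=\sqrt d\,v^{1/6}$. Together with (4.3), the total error is $O(\sqrt d\,Lv^{-1/6})=O(\sqrt d\,v^{-1/8})$. □

*Proof (Theorem 2).* Choose a maximizing $n$ for each $j$, and split the indices $j$ by their residue modulo 3. Within each residue class, consecutive sample sizes have ratio between 4 and 16. Apply Lemma 1, using $\Phi=O(\sqrt d)$ from (F2). □

## 5 The Active Learner

ERM on samples drawn from a fixed region of probability $O(\nu)$ gains a factor of order $\nu$ in Theorem 2. We need to find such a region and to handle the rest of the space. The region must also stay fixed over many scales, since each change restarts the telescoping sum. This section states the tools for these tasks.

It is convenient to attach independent uniform coordinates in $[0,1]$ to each instance, and to let regions and classifiers depend on them. Fixing these coordinates at random at the very end gives an ordinary classifier with the same expected error.

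### 5.1 Placing Bets

The first tool handles budgets at which the noise is not yet visible. The learner guesses a plausible labeling of an unlabeled sample. It then requests a label where the classifiers compatible with that guess disagree, in the manner of [7]. It does this with samples of many sizes at once.

The analysis uses a potential computed from unlabeled data, which drops on mistakes and also controls abstentions. Goel, Hanneke, Moran, and Shetty [10] used a potential of this kind, building on [11]; see also [3].

**Lemma 2.** *There are a universal constant $c_0\ge1$ and a learner, depending only on $C$, that announces a classifier $h_t$ and then requests at most one label in each round $t=0,1,\dots$, such that for all $P$ and $T$,*
$$\sum_{t<T}\mathbb E\,\mathrm{er}(h_t)\le c_0\big(d+\nu^{8/9}T\big).$$

The proof is in Appendix B.

### 5.2 Isolating the Noise

The other two tools start from a reference classifier $g$, whose error we denote by $e_g$. Both rest on a version of Winnow [19] that abstains, and both are proved in Appendix C. Abstention has been used to obtain fast rates in [20, 9].

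The first finds a small region outside which no classifier can differ much from $g$ without being worse than $g$.

**Lemma 3.** *Given $g\in C$ and an integer $m\ge d$, one can use $m$ labels to construct a region $H$ with $P(H)>0$ and $\mathbb EP(H)=O(e_g+1/m)$, having the following property. Let $\mathcal F_H$ consist of the classifiers that equal $g$ on $H$ and equal some member of $C$ off $H$. There is a random $\Gamma\ge0$, with $\mathbb E\Gamma=O(d\ln(em/d)/m)$, such that*
$$\mathrm{dist}(f,g)\le\Gamma+3(\mathrm{er}(f)-e_g)\qquad\text{for all }f\in\mathcal F_H.$$

The second controls the $d/t$ term over a polynomially long window of budgets.

**Lemma 4.** *Let $\mathcal F\ni g$ have VC dimension at most $2d$, and put $\rho=\sup\{\mathrm{dist}(h,g):h\in\mathcal F,\ \mathrm{er}(h)\le e_g\}$. Let $u\ge1$, let $m_0\ge du$ be an integer, and consider the indices $j\ge0$ with $m_j=4^jm_0\le4du^8$. Given any $\kappa_j\in(0,\frac12]$, one can use at most $3m_j$ labels to produce a classifier $f_j$ with*
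$$\mathbb E\,\mathrm{er}(f_j)-\inf_{\mathcal F}\mathrm{er}\le\frac{y_j}{m_j}+\kappa_j\rho+O\!\left(\frac{d\,u^{1/16}(e_g+1/u)}{\kappa_jm_j}\right),$$
*where $y_j\ge0$ and $\sum_jy_j=O(d)$. The procedure does not use $e_g$ or $\rho$, and $f_j$ agrees with $g$ wherever all of $\mathcal F$ does.*

### 5.3 Lower Bounds

The rate $r_\nu$ is the correct normalization. The next theorem uses the standard constructions [8, 18, 2]. Appendix A gives a proof in the form needed here.

**Theorem 3.** *Let $C$ be the class of classifiers on $\mathbb N$ with at most $d$ positive points. For every learner, every $t\ge d$, and every $\nu_0\in[0,\frac12]$, some $P$ with $\nu\le\nu_0$ has $\mathbb E\,\mathrm{er}(A(t))-\nu=\Omega(r_{\nu_0}(t))$.*

For this class, any single term of the profile can be forced to be of constant size. Theorem 1 says that the entire sum is at most a constant factor larger.

## 6 Discussion and Open Questions

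Minimax analysis takes a supremum over distributions separately at each budget. Asymptotic analysis fixes the distribution and discards any finite number of budgets. Theorem 1 sums over budgets first and then takes the supremum. For VC classes, the result is no larger, up to a constant, than the worst case at one budget. The learner is not told which budgets are the hard ones, and it supplies no certificate.

**Open Questions:** Our guarantees concern expected error, with the positive part taken after the expectation. What is the optimal high-probability version? Can Theorem 1 be achieved with polynomially many calls to an ERM oracle? Finally, classes with finite star number admit better lower-order terms than $d/\epsilon$ [17]. It would be interesting to know when summability holds relative to a class's own minimax rate.

## References

1. M.-F. Balcan, S. Hanneke, and J. Wortman Vaughan. The true sample complexity of active learning. *Machine Learning*, 80:111–139, 2010.
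2. A. Beygelzimer, S. Dasgupta, and J. Langford. Importance weighted active learning. *ICML*, 2009.
3. M. Blanchard, E. Edelman, S. Goel, S. Narayanan, and J. Yu. Tight mistake-abstention tradeoffs for sequential prediction under adversarial injections. arXiv:2611.28579, 2026.
4. A. Blumer, A. Ehrenfeucht, D. Haussler, and M. Warmuth. Learnability and the Vapnik-Chervonenkis dimension. *Journal of the ACM*, 36:929–965, 1989.
5. S. Boucheron, O. Bousquet, and G. Lugosi. Theory of classification: a survey of some recent advances. *ESAIM: Probability and Statistics*, 9:323–375, 2005.
6. V. Chernozhukov, D. Chetverikov, and K. Kato. Gaussian approximations and multiplier bootstrap for maxima of sums of high-dimensional random vectors. *Annals of Statistics*, 41:2786–2819, 2013.
7. D. Cohn, L. Atlas, and R. Ladner. Improving generalization with active learning. *Machine Learning*, 15:201–221, 1994.
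8. S. Dasgupta. Coarse sample complexity bounds for active learning. *NIPS*, 2005.
9. N. Puchkin and N. Zhivotovskiy. Exponential savings in agnostic active learning through abstention. *COLT*, 2021.
10. S. Goel, S. Hanneke, S. Moran, and A. Shetty. Adversarial resilience in sequential prediction via abstention. *NeurIPS*, 2023.
11. S. Hanneke. Activized learning: transforming passive to active with improved label complexity. *JMLR*, 13:1469–1587, 2012.
12. S. Hanneke. Agnostic active learning is always better than passive learning. *NeurIPS*, 2025.
13. S. Hanneke, A. Karbasi, S. Moran, and G. Velegkas. Universal rates for active learning. *NeurIPS*, 2024.
14. S. Hanneke and S. Moran. A theory of universal agnostic learning. arXiv:2601.20961, 2026.
15. D. Haussler. Sphere packing numbers for subsets of the Boolean $n$-cube with bounded Vapnik-Chervonenkis dimension. *Journal of Combinatorial Theory A*, 69:217–232, 1995.
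16. S. Hanneke and M. Xu. Universal rates of ERM for agnostic learning. *COLT*, 2025.
17. S. Hanneke and L. Yang. Minimax analysis of active learning. *JMLR*, 16:3487–3602, 2015.
18. M. Kääriäinen. Active learning in the non-realizable case. *ALT*, 2006.
19. N. Littlestone. Learning quickly when irrelevant attributes abound: a new linear-threshold algorithm. *Machine Learning*, 2:285–318, 1988.
20. G. Neu and N. Zhivotovskiy. Fast rates for online prediction with abstention. *COLT*, 2020.

# Appendix

## A Proof of Theorem 3

It suffices to obtain each of the two terms separately.

For the first, take the uniform distribution on $d$ blocks of $N=\lceil16t/d\rceil$ points. Make one independent, uniformly random point of each block positive, with no noise. At most $d/4$ blocks receive $N/4$ or more requests. The positive point of a block is among the first $\lfloor N/4\rfloor$ distinct points requested there with probability at most $1/4$. So, on average, at least $d/2$ blocks end with their positive point unseen and conditionally uniform on at least two points. Any classifier makes at least one expected mistake in such a block. The expected error is at least $1/(2N)\ge d/(34t)$.

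For the second, give each of $d$ points probability $2\nu_0/d$, and put the remaining mass on a point that is always negative. Point $i$ is positive with probability $\frac12+\sigma_i\Delta$, where the signs $\sigma_i$ are independent and uniform and $\Delta=\sqrt{d/(32t)}$. Let $T_i$ count the requests at point $i$.

The relative entropy between the transcript law under $\sigma$ and the law with $\sigma_i$ flipped is at most $16\Delta^2\mathbb E_\sigma T_i$. By the Pinsker and Jensen inequalities, their total variation distance, averaged over $i$ and $\sigma$, is at most $\sqrt{8\Delta^2t/d}=\frac12$. The output therefore has at least $d/4$ wrong signs in expectation. Each costs $4\nu_0\Delta/d$, for a total of at least $\nu_0\Delta$. □

## B Proof of Lemma 2

**Bets.** Let $w:C\to(0,1]$ take finitely many values. A finite sequence $U$ of instances divides $C$ into cells according to the labels assigned to $U$. Let $W(U)$ be the sum, over cells, of the largest weight in the cell. Define $W_y(U,x)$ in the same way, using only classifiers with $h(x)=y$; an empty maximum is zero. Appending $x$ to $U$ gives
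$$W(U,x)=W_{+1}(U,x)+W_{-1}(U,x)\in[W(U),2W(U)].$$

A *bet of size $m\ge d$* is the following random partial classifier $f$. Draw $i$ uniformly from $\{0,\dots,m-1\}$, and let $U$ consist of $i$ fresh instances. Choose a cell with probability proportional to its largest weight, and choose a threshold uniformly between zero and that weight. Let $V$ be the set of members of the cell whose weight reaches the threshold. Then $f(x)$ is the common label of $V$ at $x$, or $\bot$ if $V$ disagrees there.

Given $U$, the set $V$ contains a classifier with $h(x)=y$ with probability $W_y(U,x)/W(U)$. Therefore
$$\Pr(f(x)=-y\mid U)=1-\frac{W_y(U,x)}{W(U)},\qquad \Pr(f(x)=\bot\mid U)=\frac{W(U,x)}{W(U)}-1\le\log_2\frac{W(U,x)}{W(U)}.$$
For a random $x$, the expectation of the last expression telescopes over $i$. Since $W(U)/W(\emptyset)$ is at most the number of cells,
$$\Pr(f(x)=\bot)\le\frac dm\log_2\frac{em}d.\tag{B.1}$$

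Now suppose we halve the weight of every classifier that errs on an example $(x,y)$. Cell by cell, the new value satisfies $W'(U)\le\frac12(W(U)+W_y(U,x))$. Hence
$$\mathbb E_U\ln W'(U)\le\mathbb E_U\ln W(U)-\tfrac12\Pr(f(x)=-y).\tag{B.2}$$

**The learner.** Each level $\ell\ge1$ has its own weights $w_\ell$, initially all one, and uses bets of size $4^\ell d$. The level-0 bet is identically $\bot$. By (B.1), whatever the weights are, level $\ell$ outputs $\bot$ on a random instance with probability at most
$$\alpha_\ell=\min\{1,(2\ell+2)4^{-\ell}\}.$$
In round $t$, the active levels are $1,\dots,k_t$, where $k_t=\lfloor\log_2(t+2)\rfloor$. The learner does the following.

1. Draw an independent bet at each active level. Let $h_t(x)$ be the first of their values that is not $\bot$, or $+1$ if there is none.
2. Choose $\ell\ge1$ with probability $2^{-\ell}$, and end the round if $\ell$ is inactive. Otherwise make up to $\lceil1/\alpha_{\ell-1}\rceil$ attempts, each with a fresh instance and a fresh bet of level $\ell-1$. At the first attempt whose bet outputs $\bot$ on its instance, request the label, halve $w_\ell$ on the classifiers that err, and end the round.

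**Analysis.** Condition on the weights at the start of round $t$. Let $q_\ell(x)$ and $b_\ell(x,y)$ be the probabilities that a level-$\ell$ bet outputs $\bot$ and $-y$ at $x$, respectively. Put $E_{\ell,t}=\int q_{\ell-1}b_\ell\,dP$ for active levels, and $E_{\ell,t}=0$ otherwise.

If $h_t$ errs, then either level $k_t$ outputs $\bot$, or some level is wrong while its predecessor outputs $\bot$. The conditional expectation of $\mathrm{er}(h_t)$ is thus at most $\alpha_{k_t}+\sum_\ell E_{\ell,t}$.

Fix an active level $\ell$, and write $\alpha=\alpha_{\ell-1}$ and $\bar q=\int q_{\ell-1}dP\le\alpha$. When this level is chosen, the requested example has sub-probability law $z\,q_{\ell-1}\,dP$, where
$$z=\sum_{0\le i<\lceil1/\alpha\rceil}(1-\bar q)^i\in\Big[\frac1{2\alpha},\frac2\alpha\Big].$$

Fix $h^*\in C$. The potential $\mathbb E_U\ln W(U)-\ln w_\ell(h^*)$ of this level is nonnegative, and is initially at most $d(1+2\ell)$. By (B.2), its expected change in the round is at most
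$$2^{-\ell}z\big(-\tfrac12E_{\ell,t}+\min\{\mathrm{er}(h^*),\alpha\}\big)\le\frac{2^{-\ell}}{4\alpha}\big(-E_{\ell,t}+8\min\{\mathrm{er}(h^*),\alpha\}\big).$$
Sum over the rounds in which $\ell$ is active, and let $\mathrm{er}(h^*)$ tend to $\nu$. This gives
$$\sum_{t<T}\mathbb EE_{\ell,t}\le4\cdot2^\ell\alpha_{\ell-1}\,d(1+2\ell)+8T\nu^{8/9}\alpha_{\ell-1}^{1/9}.$$
The sum over $\ell$ is $O(d+\nu^{8/9}T)$. Finally, $\sum_t\alpha_{k_t}=\sum_{\ell\ge1}2^\ell\alpha_\ell=O(1)$. □

## C Proofs of Lemmas 3 and 4

For a classifier $h$, let $\xi_h(x,y)=\mathbb I[h(x)\ne y]-\mathbb I[g(x)\ne y]$. Then $\int\xi_h\,dP=\mathrm{er}(h)-e_g$ and $\int\xi_h^2\,dP=\mathrm{dist}(h,g)$.

**Winnow with abstention.** The inputs are a set $\mathcal N$ of $N$ classifiers containing $-g$, and a number $\Lambda\ge2$. All weights $w(h)$ start at $1/N$. In round $i=0,1,\dots$, define
$$p_i(x)=\sum_{h:\,h(x)\ne g(x)}w(h),\qquad s_i(x)=\frac{p_i(x)}{1+p_i(x)}.$$
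Draw a labeled example $(x,y)$ from $P$. With probability $s_i(x)$, do nothing. Otherwise multiply the weight of every $h$ with $h(x)\ne g(x)$ by $\Lambda$ if $g(x)\ne y$, and by $\frac12$ if $g(x)=y$.

The *region* of a block of rounds is the set where a new auxiliary uniform coordinate lies below the average of $s_i(x)$ over the block. It has positive probability because $-g\in\mathcal N$, so it can be sampled by rejection without requesting extra labels.

**Lemma 5.** *For every $m$, with $B=\ln(N(1+\Lambda m))$:*

*(a) $\mathbb E\sum_{i<m}\int s_i\,dP\le2+2\Lambda me_g$.*

*(b) For each $h\in\mathcal N$, $\ -\mathbb E\sum_{i<m}\int(1-s_i)\xi_h\,dP\le B/\ln\Lambda$.*

*(c) If $\Lambda=64$, then $\mathbb E\max_{h\in\mathcal N}\sum_{i<m}\int(1-s_i)(\xi_h^2-3\xi_h)\,dP\le7B$.*

*Proof.* Let $W$ be the total weight after $m$ rounds. Since $(1-s_i)p_i=s_i$, the expected change in total weight, given the past and the example, is
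$$s_i(x)\big((\Lambda-\tfrac12)\mathbb I[g(x)\ne y]-\tfrac12\big)\le\Lambda\,\mathbb I[g(x)\ne y]-\tfrac12s_i(x).$$
The initial total is one and $W\ge0$, which proves (a). It also follows that $\mathbb EW\le1+\Lambda m$, and so $\mathbb E\ln(NW)\le B$.

Each update changes $\ln w(h)$ by at least $-\xi_h\ln\Lambda$. The total change is at most $\ln(NW)$. Taking expectations proves (b).

For (c), let $\pi_i^+$ and $\pi_i^-$ be the conditional probabilities that round $i$ multiplies $w(h)$ by 64 and by $\frac12$. The $i$th summand is $\gamma_i(h)=4\pi_i^+-2\pi_i^-$. In that round, $w(h)^{-1/2}$ is multiplied by a factor with conditional mean
$$1-\tfrac78\pi_i^++(\sqrt2-1)\pi_i^-\le1-\tfrac7{32}\gamma_i(h)\le e^{-7\gamma_i(h)/32}.$$
Hence, with the final weights, $M(h)=(Nw(h))^{-1/2}\exp(\frac7{32}\sum_{i<m}\gamma_i(h))$ has mean at most one. Moreover,
$$\tfrac7{32}\max_h\sum_{i<m}\gamma_i(h)\le\ln\sum_hM(h)+\tfrac12\ln(NW).$$
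By Jensen's inequality the right side has mean at most $\frac32B$, which proves (c). □

*Proof (Lemma 3).* Let $\mathcal N$ consist of $-g$ and the representatives of $C$ on $m$ unlabeled instances. Run $m$ rounds with $\Lambda=64$, and let $H$ be their region. Lemma 5(a) bounds $\mathbb EP(H)$.

Put $\Gamma=\sup_{f\in\mathcal F_H}\int(\xi_f^2-3\xi_f)\,dP$. The required inequality holds by definition, and $\Gamma\ge0$ because $g\in\mathcal F_H$. If $f$ comes from $h\in C$, this integral equals $\frac1m\sum_{i<m}\int(1-s_i)(\xi_h^2-3\xi_h)\,dP$. Replacing $h$ by its representative changes it by at most four times their distance. Lemma 5(c) and (F1) now bound $\mathbb E\Gamma$. □

*Proof (Lemma 4).* Let $\mathcal N$ consist of $-g$ and the representatives of $\mathcal F$ on $\lceil du^9\rceil$ unlabeled instances. Then $\ln N=O(d\ln2u)$. The largest distance $r$ from a classifier to its representative satisfies $\sum_jm_j\mathbb Er=O(d)$, by (F1). There are $O(\ln2u)$ indices $j$.

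Take $\Lambda=2u^{1/32}$. This choice makes $B/\ln\Lambda=O(d)$ throughout the window: the large multiplier cancels the logarithm in $\ln N$.

To construct $f_j$, run Winnow for consecutive blocks of $m_0,\dots,m_j$ rounds. Let $H_0,\dots,H_j$ be their regions, and let $\bar H$ be the union. A *hybrid* is a classifier that equals a representative on some $H_i$, $i\le j$, and equals $g$ elsewhere. Draw $m_j$ labeled examples from $Q=P(\cdot\mid\bar H)$. Let $f_j$ be a hybrid minimizing the empirical mean of $\xi_f+\kappa\xi_f^2$, where $\kappa=\kappa_j$. This uses at most $3m_j$ labels, and $f_j$ agrees with $g$ wherever all of $\mathcal F$ does.

The inequality $e^{z-z^2}\le1+z$ for $|z|\le\frac12$ gives $\int e^{-\kappa\xi_f-\kappa^2\xi_f^2}dQ\le e^{-\kappa\int\xi_fdQ}$. Multiply over the sample, sum over hybrids, and apply Jensen's inequality. Conditionally on everything before the last sample, we get
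$$\mathbb E\max_f\Big[\int\xi_f\,dQ-\text{empirical mean of }(\xi_f+\kappa\xi_f^2)\Big]\le\frac{\ln((j+1)N)}{\kappa m_j}.$$
All $\xi_f$ vanish off $\bar H$. So, under the same conditioning, every hybrid $f$ satisfies
$$\mathbb E\,\mathrm{er}(f_j)\le\mathrm{er}(f)+\kappa\,\mathrm{dist}(f,g)+P(\bar H)\frac{\ln((j+1)N)}{\kappa m_j}.\tag{C.1}$$
Lemma 5(a) gives $\mathbb EP(H_i)\le2/m_i+3\Lambda e_g$. Thus $\mathbb EP(\bar H)=O(1/u+\Lambda e_g\ln2u)$, and the last term of (C.1) has the expectation claimed in the lemma.

Fix $h\in\mathcal F$ with $\mathrm{er}(h)\le e_g$, let $h'$ be its representative, and put $x_i=-\mathbb E\int_{H_i^c}\xi_{h'}\,dP$. The hybrid $f$ made from $h'$ and $H_i$ satisfies
$$\mathbb E[\mathrm{er}(f)+\kappa\,\mathrm{dist}(f,g)]\le\mathrm{er}(h)+x_i+\kappa\rho+2\mathbb Er.$$
The claimed bound therefore holds, with $\mathrm{er}(h)$ in place of the infimum, for
$$y_j=m_j\big(\min_{i\le j}x_i\big)_++2m_j\mathbb Er.$$
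By Lemma 5(b), every partial sum $\sum_{i\le j}m_ix_i$ is at most $O(d)$. The first term of $y_j$ vanishes from the first index with $x_j\le0$ onward, and before that index it is at most $m_jx_j$. Hence $\sum_jy_j=O(d)$.

Finally, there are finitely many $j$. We may choose $\mathrm{er}(h)$ so close to the infimum that the difference can be absorbed into the $y_j$. □

## D Proof of Theorem 1

We work on the grid $n_j=4^jd$. Lemma 6 handles small budgets without knowing $\nu$. Lemma 7 handles large budgets given an upper bound on $\nu$. Their ranges overlap widely, and in the overlap $\nu$ is easy to estimate within a constant factor. This lets us join them.

**Lemma 6.** *There are learners $B_j$, depending only on $C$ and using $O(n_j)$ labels, such that for every $P$,*
$$\sum_{j:\ 2n_j\le d\nu^{-4/3}}n_j\,(\mathbb E\,\mathrm{er}(B_j)-\nu)_+=O(d).$$
*When $\nu=0$, the sum includes all $j$.*

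*Proof.* We describe a process that holds a classifier $h_t$ at each time $t$ and requests at most one label per time step. It runs in independent cycles, each with two phases. Let $K=\lceil4c_0d\rceil$.

*Testing phase.* Start the learner of Lemma 2 afresh. In each of its rounds, hold its classifier for two time steps and test that classifier on one fresh labeled example. Stop at the $K$th failed test, after $n$ rounds; possibly $n=\infty$. If the phase stops, let $g$ be a uniformly random one of its $n$ classifiers, and put $u=n/d\geq1$.

*Window phase.* Apply Lemma 4 with $\mathcal F=C\cup\{g\}$, $m_0=n$, and $\kappa_j=1/(2\sqrt u)$. Compute $f_0,f_1,\dots$ in turn, ending with the first $j$ for which $m_j\ge du^{3/2}$. Allot $3m_j$ time steps to computing $f_j$, and hold $f_{j-1}$ during them, where $f_{-1}=g$.

Charge each time step of a testing phase $\mathrm{er}(h_t)$. Charge each step of a window phase the positive part of the conditional expectation of $\mathrm{er}(h_t)-\nu$, given the history at the start of that phase. That history determines the phase's schedule. Hence $(\mathbb E\,\mathrm{er}(h_t)-\nu)_+$ is at most the expected charge at time $t$.

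The expected sum of the errors of the tested classifiers equals the expected number of failed tests, which is at most $K$. So the testing phase has expected charge at most $2K$, and $\mathbb E[ne_g;\,n<\infty]\le K$.

In the window phase, $\rho\le2e_g$ by the triangle inequality. By Lemma 4, its total charge is
$$O\big(ne_g+d+du^{3/2}\cdot u^{-1/2}e_g+d\,u^{9/16}(e_g+1/u)\ln2u\big)=O(d+ne_g),$$
where we used $n=du$. Each cycle thus has expected charge $O(d)$.

Let $T_0=d\nu^{-4/3}$. A cycle lasts at least $du^{3/2}$ steps, so it can end by time $T_0$ only if $n$ is finite and $n\le d\nu^{-8/9}$. By Lemma 2 and Markov's inequality, this has probability at most $2c_0d/K\le\frac12$. The expected number of cycles that start before $T_0$ is therefore at most two. Whether a cycle starts is independent of its own charge, and so
$$\sum_{t<T_0}(\mathbb E\,\mathrm{er}(h_t)-\nu)_+=O(d).$$
Let $B_j$ output $h_t$ for a uniformly random integer $t\in[n_j,2n_j)$. These ranges are disjoint, and the lemma follows. □

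**Lemma 7.** *For each $\eta\in\{1,\frac12,\frac14,\dots\}$ there are learners $A_{\eta,j}$, defined when $n_j\ge d\eta^{-5/4}$ and using $O(n_j)$ labels, such that for every $P$ with $\nu\le\eta$,*
$$\sum_{j:\ n_j\ge d\eta^{-5/4}}\frac{(\mathbb E\,\mathrm{er}(A_{\eta,j})-\nu)_+}{r_\eta(n_j)}=O(1).$$

*Proof.* Put $u=1/\eta$. Call $j$ *intermediate* if $du^{5/4}\le n_j\le du^8$, and *late* if $n_j>du^8$. Let $m=\lceil du^{5/4}\rceil$ in the intermediate range and $m=du^4$ in the late range. In both cases $m\le n_j$. The learner takes the following steps, each on fresh data.

1. Let $g$ be an ERM over $C$ on $m$ examples, and construct $H$ by Lemma 3 with this $m$.
2. Let $f^{\rm in}_j$ be an ERM over $C$ on $n_j$ examples from $P(\cdot\mid H)$.
3. If $j$ is intermediate, obtain $f^{\rm out}_j$ from Lemma 4 for the class $\mathcal F_H$ at sample size $n_j$. Take $m_0$ to be the first intermediate grid point, and use the penalty $\kappa=\frac12u^{1/8}\sqrt{d/n_j}\le\frac12$. If $j$ is late, let $f^{\rm out}_j$ be an ERM over $\mathcal F_H$ on $n_j$ examples from $P$.
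4. Predict with $f^{\rm in}_j$ on $H$ and with $f^{\rm out}_j$ off $H$.

The class $\mathcal F_H$ contains $g$ and has VC dimension at most $d$. By (F4) and Lemma 3, both $\mathbb Ee_g$ and $\mathbb EP(H)$ are $O(\eta)$.

Let $R_H$ denote excess error relative to $C$ under $P(\cdot\mid H)$, and let $R$ denote excess error relative to $\mathcal F_H$ under $P$. Optimizing separately on $H$ and off $H$ can only lower the best error. Since $f_j^{\rm out}=g$ on $H$,
$$\mathrm{er}(A_{\eta,j})-\nu\le P(H)\,R_H(f^{\rm in}_j)+R(f^{\rm out}_j).\tag{D.1}$$
Within each of the two ranges, the law of $(g,H)$ does not depend on $j$. We may therefore condition on a common $(g,H)$, sum over the range, and then take expectations.

*Inside $H$.* Lemma 1 and (F2), applied to $P(\cdot\mid H)$, give on each range
$$\sum_j\sqrt{n_j}\;\mathbb E\big[P(H)R_H(f_j^{\rm in})\big]=O\big(\sqrt d\;\mathbb EP(H)\big)=O(\eta\sqrt d).$$
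Since $r_\eta(n_j)\ge\eta\sqrt{d/n_j}$, this contributes $O(1)$ to the required sum.

*Outside $H$, intermediate range.* Lemma 3 gives $\rho\le\Gamma$ and $\mathbb E\Gamma=O(u^{-5/4}\ln2u)$. Substituting $\kappa$ into Lemma 4 and taking expectations yields
$$\mathbb ER(f^{\rm out}_j)\le\frac{\bar y_j}{n_j}+O\big(u^{-17/16}\sqrt{d/n_j}\big),\qquad \bar y_j\ge0,\quad\sum_j\bar y_j=O(d).$$
After division by $r_\eta(n_j)$, this is at most $\bar y_j/d+O(u^{-1/16})$. There are $O(\ln2u)$ intermediate indices, so the sum is $O(1)$.

*Outside $H$, late range.* Let $n\in(du^8,4du^8]$ be the first late grid point. We bound $\Phi(n,\frac12\sqrt n)$ for the class $\mathcal F_H$. As $Z_n(g)$ is centered, we may replace $Z_n(f)$ by $Z_n(f)-Z_n(g)$ in the definition of $\Phi$.

Since $g\in\mathcal F_H$, Lemma 3 gives $\mathrm{dist}(f,g)\le\Gamma+3R(f)$. By (F3), classifiers with $R(f)\le\eta^3$ contribute at most
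$$O\Big(\sqrt{(\Gamma+\eta^3)\,d\ln2u}+\frac{d\ln2u}{\sqrt n}\Big).$$
Here $\mathbb E\Gamma=O(\eta^4\ln2u)$, so by Jensen's inequality this has mean $O(\eta\sqrt d)$. By (F2) and the inequality $(z-b)_+\le z^2/(4b)$, the remaining classifiers contribute at most
$$\mathbb E\big(2\sup_f|Z_n(f)|-\tfrac12\sqrt n\,\eta^3\big)_+=O\Big(\frac d{\sqrt n\,\eta^3}\Big)=O(\eta\sqrt d).$$
Also $(d/n)^{1/8}\le\eta$. Lemma 1 now gives $\sum_j\sqrt{n_j}\,\mathbb ER(f^{\rm out}_j)=O(\eta\sqrt d)$ over the late range, which again contributes $O(1)$. Together with (D.1), these bounds prove the lemma. □

*Proof (Theorem 1).* We first build a learner for each grid index $j$, using $O(n_j)$ labels. Put $v=4^j$. It computes the least empirical error $\hat\nu$ of $C$ on $n_j$ examples. If $\hat\nu\le v^{-7/9}$, it runs $B_j$ on fresh data. Otherwise it runs $A_{\eta,j}$ on fresh data, where $\eta$ is the least power of two with $\eta\ge\min\{1,3\hat\nu\}$. In this second case $\eta>v^{-7/9}$, so $\eta^{-5/4}\le v$ and $A_{\eta,j}$ is defined.

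By (F4), except with probability $v^{-2}$, we have $\nu\le2\hat\nu+\zeta$ and $\hat\nu\le2\nu+\zeta$, where $\zeta=O(v^{-1}\ln2v)$. On this event, for all $j$ above a universal constant $j_0$, one of the following holds.

- We have $\hat\nu\le v^{-7/9}$. Then $\nu\le3v^{-7/9}$, so $\nu^{-4/3}\ge3^{-4/3}v^{28/27}\ge2v$. The index $j$ is covered by Lemma 6.
- We have $\hat\nu>v^{-7/9}$. Then $\hat\nu/4\le\nu\le3\hat\nu$, so $\nu\le\eta\le24\nu$. Lemma 7 applies, with one of at most five values of $\eta$.

For $j>j_0$, the expected excess error is therefore at most
$$v^{-2}+\mathbb I[2n_j\le d\nu^{-4/3}]\,(\mathbb E\,\mathrm{er}(B_j)-\nu)_++\sum_{\eta}(\mathbb E\,\mathrm{er}(A_{\eta,j})-\nu)_+,$$
where $\eta$ ranges over the powers of two in $[\nu,24\nu]$ for which $A_{\eta,j}$ is defined.

Divide by $r_\nu(n_j)$ and sum over $j$. Since $r_\nu(n_j)\ge d/n_j=1/v$, the first term sums to $O(1)$, and so does the second by Lemma 6. Since $r_\eta\le24r_\nu$, the third sums to $O(1)$ by Lemma 7. Each index $j\le j_0$ contributes at most $4^{j_0}$.

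Let $c_1n_j$ bound the number of labels used at index $j$, with $c_1\geq1$ universal. Given a budget $t$, run the learner for the largest $j$ with $c_1n_j\le t$. If there is no such $j$, output any classifier; this affects only $O(1)$ terms of the profile, each of size $O(1)$. Otherwise $r_\nu(n_j)=O(r_\nu(t))$, and each grid index serves $O(1)$ dyadic ranges of budgets. The profile therefore has sum $O(1)$. □
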